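\documentclass{article}

\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\kl}{\mathrm{kl}}

\title{Sample-Optimal Policy Learning for Average Reward MDP\\ from Markov's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This work gives a short proof of the span-based sample complexity bound for average reward Markov decision processes with a generative model. Wang, Wang and Yang showed that solving a discounted empirical model yields an $\varepsilon$-optimal policy from $\widetilde O(H\varepsilon^{-3})$ samples per state-action pair, where $H$ bounds the span of the optimal bias. Zurek and Chen later obtained the optimal order. We prove the theorem, for the same algorithm and at the optimal order, from three lemmas whose proofs together take about a page. The only concentration tool is Markov's inequality for an exponential moment. We never estimate a variance, the span of a discounted value function, or the true discounted value of the learned policy. With a suitable discount factor, $8H\varepsilon^{-2}\ln(2|\cS||\cA|/\delta)$ samples per pair suffice for failure probability $\delta$. Short proofs of the accompanying reduction bound and lower bound are included.
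\end{abstract}

\section{Introduction}

A Markov decision process (MDP) models an agent that moves among $S$ states, chooses one of $A$ actions at each step, and collects rewards. In a discounted MDP (DMDP), the reward at time $t$ has weight $\gamma^t$. In an average reward MDP (AMDP), a policy $\pi$ is judged by its long-run reward per step, the gain $\rho^\pi$. When the transition law is unknown, a basic question is how many simulated transitions \cite{KS98} are needed to find a stationary policy whose gain is within $\varepsilon$ of the optimum $\rho^*$.

Wang, Wang and Yang \cite{WWY22} gave an answer for weakly communicating MDPs in terms of $H$, the bias span of an optimal policy. Their algorithm estimates the transitions from $N$ samples per state-action pair, perturbs the rewards slightly, and solves the resulting DMDP with $\gamma=1-\frac{\varepsilon}{12H}$. Their main theorem \cite[Theorem 3]{WWY22} states that the output is $\varepsilon$-optimal with probability at least $1-\delta$ once
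\begin{equation}\label{eq:original}
N\ \ge\ \tilde c_0\,H\varepsilon^{-3}\ln\frac{SA}{\varepsilon\delta},
\end{equation}
where $\tilde c_0$ is a universal constant. The proof is a reduction to DMDPs, and its statistical content is imported from the minimax analysis of Li et al.\ \cite{LWC20}. Later proofs improved $\varepsilon^{-3}$ to $\varepsilon^{-2}$ by refining the variance estimates in the discounted analysis.

In this paper we prove the theorem directly, without any sample complexity result for DMDPs. From MDP theory the proof uses only the textbook Bellman equations. It gives the optimal order $H\varepsilon^{-2}\ln(SA/\delta)$ with no extra step. That order is due to Zurek and Chen \cite{ZC26}; our contribution is the proof, together with its small constant. Table~\ref{tab:proofs} lists the arguments being compared.

\subsection{Related works}

For DMDPs, Azar et al.\ \cite{AMK13} found the optimal dependence on the horizon by combining Bernstein's inequality with a law of total variance. Agarwal et al.\ \cite{AKY20} handled the dependence between the samples and the empirical value function by a leave-one-out argument, which uses a net of absorbing MDPs. Li et al.\ \cite{LWC20} reached the full range of accuracies by perturbing the rewards, and Zurek and Chen \cite{ZC24b} showed that the perturbation can be dropped.

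For AMDPs, Jin and Sidford \cite{JS21} used a discounted reduction under a mixing assumption, which \cite{WWY22} replaced by the span bound. Zurek and Chen obtained $\widetilde O(H\varepsilon^{-2})$ samples per pair \cite{ZC24a}, and then removed the need to know $H$ \cite{ZC25}. The latter paper certifies the gain of a policy by the minimum of a normalized discounted value function, less a penalty involving its span. We use the same minimum, with a deterministic penalty. A model-free algorithm with the same rate has also appeared \cite{MF26}.

The closest work, and the simplest earlier proof that we know, is \cite{ZC26}. It simplifies the error decomposition and replaces the net of absorbing MDPs by two endpoints that bracket a monotone Bellman residual. Our Lemma~\ref{lem:loo} is a one-sided relative of that step: leaving out one state is the idea of \cite{AKY20}, and doing so without a net is the idea of \cite{ZC26}. Section~\ref{sec:compare} compares the proofs further.

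Two other ingredients are classical. Keeping a log-moment generating function intact, instead of bounding it by a variance, is a familiar device in statistical learning \cite{Zha06}. The quantity $\ln Pe^x$, and its linearization by exponentiating, come from risk-sensitive control \cite{HM72}.

\subsection{Approach}

Let $P$ and $\hP$ be the true and empirical transition laws. Let $v$ be the optimal value function of the empirical DMDP, multiplied by $1-\gamma$. For a fixed vector $x$, Markov's inequality shows that $\hP x$ rarely exceeds $\ln Pe^x$ by much. The map $x\mapsto\ln Pe^x$ is nonexpansive, so it can replace one row of the empirical Bellman operator without spoiling the contraction property. Comparing the two fixed points extends the inequality to the random vector $x=v$, at the actions that the algorithm selects.

The main observation is that no deviation $(\hP-P)v$ then has to be estimated. After exponentiation the inequality is linear in $P$. It says that a multiple of $e^v$ is a potential function for the learned policy $\hat\pi$ in the \emph{true} MDP, certifying a gain of almost $\min v$. In the opposite direction, the logarithm of an affine function of the optimal bias is a potential in the \emph{empirical} MDP, certifying that $\min v$ is almost $\rho^*$. With $\lambda=\frac{1-\gamma}{\gamma}$ and $\eta=\frac{\ln(2SA/\delta)}{\lambda N}$, the whole proof is the chain
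\[
\rho^{\hat\pi}\ \ge\ \min v-\eta\ \ge\ \rho^*-\lambda H-2\eta .
\]

\begin{table}[t]
\centering
\caption{Analyses of discounted empirical planning for weakly communicating AMDPs}\label{tab:proofs}
\smallskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llp{7.2cm}}
\toprule
Proof & Samples per pair & Main tools\\
\midrule
\cite{WWY22}, using \cite{LWC20} & $O(H\varepsilon^{-3}\ln\frac{SA}{\varepsilon\delta})$ & Span bounds, Bernstein and variance estimates, net of absorbing MDPs, tie-breaking\\
\cite{ZC24a} & $O(H\varepsilon^{-2}\ln\frac{SAH}{\varepsilon\delta})$ & The above, and a multistep variance equation\\
\cite{ZC26} & $802^2H\varepsilon^{-2}\ln\frac{8SA}{\delta}$ & Residual bracketing, Bernstein-type inequalities, span-dependent DMDP bound\\
\textbf{This work} & $8H\varepsilon^{-2}\ln\frac{2SA}{\delta}$ & Markov's inequality, one auxiliary fixed point per pair, a change of variables\\
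\bottomrule
\end{tabular}
\end{table}

\section{Setting}

\paragraph{Markov decision process}
We write $M=(\cS,\cA,P,r)$, with $S=|\cS|$ and $A=|\cA|$ finite and $r(s,a)\in[0,1]$. The row vector $P_{s,a}$ is the law of the next state. Policies are stationary and may be randomized. A policy $\pi$ has transition matrix $P_\pi$ and reward vector $r_\pi$. Inequalities, exponentials and logarithms of vectors are taken entrywise, scalars also stand for constant vectors, and $sp(x)=\max x-\min x$.

\paragraph{Discounted MDP}
The value of $\pi$ is the solution of $V^\pi_\gamma=r_\pi+\gamma P_\pi V_\gamma^\pi$. The optimal value $V_\gamma^*$ is the fixed point of the Bellman operator, which sends $V$ to $s\mapsto\max_a\{r(s,a)+\gamma P_{s,a}V\}$. This operator is monotone and is a $\gamma$-contraction for $\|\cdot\|_\infty$. A policy is optimal exactly when it uses only actions attaining the maximum at $V=V^*_\gamma$ \cite[Sec.~6.2]{Put94}. It is $\varepsilon_\gamma$-optimal if $V_\gamma^\pi\ge V_\gamma^*-\varepsilon_\gamma$.

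\paragraph{Average reward MDP}
The gain of $\pi$ is the vector $\rho^\pi=\lim_n\frac1n\sum_{t<n}P_\pi^tr_\pi$, and $\rho^*=\max_\pi\rho^\pi$. A policy is $\varepsilon$-optimal if $\rho^\pi\ge\rho^*-\varepsilon$ at every state. The bias $h^\pi$ satisfies $\rho^\pi+h^\pi=r_\pi+P_\pi h^\pi$ \cite[Sec.~8.2]{Put94}.

\paragraph{Generative model}
The rewards are known, and a query at $(s,a)$ returns an independent sample from $P_{s,a}$. We write $\hP_{s,a}$ for the empirical distribution of $N$ such samples.

\paragraph{Connection assumption}
The diameter of $M$ is the largest, over ordered pairs of distinct states, of the least expected time to travel from the first to the second. The MDP is weakly communicating if its states are mutually reachable, apart from those that are transient under every policy. In that case $\rho^*$ is constant \cite[Sec.~8.3]{Put94}. Our upper bounds need only a scalar $\rho$ and a vector $h$ such that
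\begin{equation}\label{eq:assume}
\rho+h(s)\le\max_a\{r(s,a)+P_{s,a}h\}\quad\text{for all }s,\qquad sp(h)\le H .
\end{equation}
In the setting of \cite{WWY22}, $M$ is weakly communicating and $H\ge sp(h^*)$, where $h^*$ is the bias of any one gain-optimal policy. The bias equation then gives \eqref{eq:assume} with $(\rho,h)=(\rho^*,h^*)$. Evaluating \eqref{eq:assume} at a maximizer of $h$ shows that always $\rho\le1$.

\section{Main results}

We begin with the reduction bound. Our sample complexity proof does not use it, but it is the noiseless model for that proof. Both halves of its argument are essentially known; see \cite[Lemma 2]{WJL20} and \cite{ZC25}.

\begin{theorem}[Reduction bound]\label{thm:reduction}
Assume \eqref{eq:assume} and let $\gamma\in[0,1)$. Every $\varepsilon_\gamma$-optimal policy $\pi$ of the DMDP $(M,\gamma)$ satisfies $\rho^\pi\ge\rho-(1-\gamma)(H+\varepsilon_\gamma)$.
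\end{theorem}

For $\gamma=1-\varepsilon/H$ the loss is $\varepsilon+(1-\gamma)\varepsilon_\gamma$. This implies \cite[Theorem 1]{WWY22}, where it is $8\varepsilon+3(1-\gamma)\varepsilon_\gamma$.

Our main result concerns Algorithm~\ref{alg}. It holds for every discount factor and every sample size.

\begin{algorithm}[ht]
\caption{Discounted empirical planning}\label{alg}
\begin{algorithmic}[1]
\Require A generative model of $M$, a discount factor $\gamma$, a sample size $N$
\State Query each pair $(s,a)$ exactly $N$ times and form $\hP$.
\State Return any optimal policy $\hat\pi$ of the DMDP $(\cS,\cA,\hP,r,\gamma)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main result: upper bound]\label{thm:upper}
Assume \eqref{eq:assume}. Let $\gamma\in(0,1)$, $\lambda=\frac{1-\gamma}{\gamma}$, $N\ge1$ and $\delta\in(0,1]$. With probability at least $1-\delta$, the output of Algorithm~\ref{alg} satisfies
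\[
\rho^{\hat\pi}\ \ge\ \rho-\lambda H-\frac{2\ln(2SA/\delta)}{\lambda N}.
\]
In particular, for $H,\varepsilon>0$ and $\gamma=\frac{2H}{2H+\varepsilon}$, the right side is at least $\rho-\varepsilon$ once $N\ge8H\varepsilon^{-2}\ln(2SA/\delta)$.
\end{theorem}

The discount factor and the reward perturbation used in \cite{WWY22} change only the constant.

\begin{corollary}[The algorithm of Wang, Wang and Yang]\label{cor:original}
Let $M$ be weakly communicating, $H\ge\max\{1,sp(h^*)\}$, and $\varepsilon,\delta\in(0,1]$. Run Algorithm~\ref{alg} with $\gamma=1-\frac{\varepsilon}{12H}$ and with $r$ replaced by any $r_p$ that is independent of the samples and satisfies $r\le r_p\le r+\xi$, where $\xi\le\varepsilon/5$. If $N\ge48H\varepsilon^{-2}\ln(2SA/\delta)$, then $\rho^{\hat\pi}\ge\rho^*-\varepsilon$ with probability at least $1-\delta$.
\end{corollary}

This contains \cite[Theorem 3]{WWY22}. There is nothing to prove when $A=1$. When $A\ge2$, condition \eqref{eq:original} with $\tilde c_0=96$ implies our condition on $N$, and the perturbation size in \cite{WWY22} is $\xi=c_p\varepsilon/(12S^5A^5)\le\varepsilon/5$.\footnote{The universal constant $c_p$ is inherited from \cite{LWC20} and left unspecified. The inequality holds for all $c_p\le76$, which covers every admissible value. Indeed, the discounted guarantee \cite[Lemma 2]{WWY22} forces $c_p\le32$: otherwise take one state and two actions whose reward gap lies strictly between $(1-\gamma)\varepsilon_\gamma$ and $\xi=c_p(1-\gamma)\varepsilon_\gamma/32$. The perturbation then selects the wrong action with a positive probability that does not depend on $N$.}

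For completeness we also prove the lower bound \cite[Theorem 4]{WWY22}. Here the method is the standard one.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $S\ge4$, $A\ge2$, $D\ge\max\{16,8\log_AS\}$, $0<\varepsilon\le\frac1{200}$ and $0<\delta\le\frac1{16}$. Suppose an algorithm, which may sample adaptively, returns an $\varepsilon$-optimal policy with probability at least $1-\delta$ on every MDP with at most $S$ states, $A$ actions and diameter at most $D$. Then on one such MDP its expected number of queries is at least $c\,SAD\varepsilon^{-2}\ln\frac1\delta$, where $c>0$ is universal.
\end{theorem}

The optimal bias span is at most the diameter \cite{BT09}, so the same bound holds with a span bound $H$ in place of $D$.

\section{Analysis}

This section states the lemmas and derives the theorems from them. The lemmas are proved in full in Appendix~\ref{app}.

\paragraph{Additional notation}
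Put
\[
\lambda=\frac{1-\gamma}{\gamma},\qquad \eta=\frac{\ln(2SA/\delta)}{\lambda N}.
\]
Let $v$ be $1-\gamma$ times the optimal value of the empirical DMDP. It is the fixed point of the $\gamma$-contraction
\[
(Tx)(s)=\max_a\{(1-\gamma)r(s,a)+\gamma\hP_{s,a}x\}.
\]
Dividing $v=Tv$ by $\gamma$ gives
\begin{equation}\label{eq:bellman}
\hP_{s,a}v\ \le\ v(s)+\lambda\bigl(v(s)-r(s,a)\bigr)\qquad\text{for all }(s,a).
\end{equation}
Call $(s,a)$ \emph{greedy} if equality holds. The policy $\hat\pi$ uses only greedy pairs.

\subsection{Upper bound}

We use three elementary facts. First, for a policy $\pi$, a vector $f$ and a scalar $m$,
\begin{equation}\label{eq:potential}
r_\pi+P_\pi f\ge m+f\quad\Longrightarrow\quad\rho^\pi\ge m .
\end{equation}
Indeed, applying $P_\pi^t$ and summing gives $\sum_{t<n}P_\pi^tr_\pi\ge nm+f-P_\pi^nf$.

Second, a fixed vector $x$ satisfies $\E\exp(N\hP_{s,a}x)=(P_{s,a}e^x)^N$. By Markov's inequality, for each pair $(s,a)$ the bound
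\begin{equation}\label{eq:markov}
\hP_{s,a}x\ \le\ \ln P_{s,a}e^x+\lambda\eta
\end{equation}
fails with probability at most $e^{-N\lambda\eta}=\delta/(2SA)$. By conditioning, the same is true for a random $x$ that is independent of the samples at $(s,a)$.

Third,
\begin{equation}\label{eq:scalar}
c-\ln u\ \le\ c/u\qquad\text{for scalars }u\ge1,\ c\le1,
\end{equation}
because $c(1-1/u)\le1-1/u\le\ln u$.

The vector $v$ depends on all the samples. The first lemma says that at greedy pairs this costs nothing.

\begin{lemma}\label{lem:loo}
With probability at least $1-\delta/2$, inequality \eqref{eq:markov} holds for $x=v$ at every greedy pair.
\end{lemma}

\begin{proof}[Proof idea]
Put the right side of \eqref{eq:markov} into row $s$ of $T$. The new fixed point is independent of the samples at $s$, and contraction passes \eqref{eq:markov} from it to $v$. See Appendix~\ref{app:upper}.
\end{proof}

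The other two lemmas compare the number $\min v$ with $\rho^{\hat\pi}$ and with $\rho$.

\begin{lemma}\label{lem:exp}
On the event of Lemma~\ref{lem:loo}, $\rho^{\hat\pi}\ge\min v-\eta$.
\end{lemma}

\begin{proof}[Proof idea]
Apply \eqref{eq:potential} to $f=e^{v-\min v}/\lambda$. See Appendix~\ref{app:upper}.
\end{proof}

\begin{lemma}\label{lem:log}
Assume \eqref{eq:assume}. With probability at least $1-\delta/2$, $\min v\ge\rho-\lambda H-\eta$.
\end{lemma}

\begin{proof}[Proof idea]
Apply \eqref{eq:markov} to the fixed vector $x=\ln(1+\lambda(\max h-h))$, and look at a state where $v+x$ is smallest. See Appendix~\ref{app:upper}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By the three lemmas, $\rho^{\hat\pi}\ge\min v-\eta\ge\rho-\lambda H-2\eta$ with probability at least $1-\delta$. For the last claim, $\lambda=\varepsilon/(2H)$, so $\lambda H=\varepsilon/2$ and $2\eta\le\varepsilon/2$.
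\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:original}]
Condition on $r_p$. The reward $r'=r_p/(1+\xi)$ lies in $[0,1]$, has the same optimal policies as $r_p$, and satisfies $|r'-r|\le\xi$. So \eqref{eq:assume} holds for $r'$ with $(\rho,h)=(\rho^*-\xi,h^*)$, and the gains of a policy under $r$ and $r'$ differ by at most $\xi$. Also $\frac{\varepsilon}{12H}\le\lambda\le\frac{\varepsilon}{11H}$. Theorem~\ref{thm:upper}, applied to $r'$, gives
\[
\rho^*-\rho^{\hat\pi}\le2\xi+\lambda H+2\eta\le\frac{2\varepsilon}5+\frac{\varepsilon}{11}+\frac\varepsilon2<\varepsilon
\]
with probability at least $1-\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Shift $h$ so that $-H\le h\le0$. Then $\gamma P_{s,a}h\ge P_{s,a}h$, so by \eqref{eq:assume} the Bellman operator of $(M,\gamma)$ maps $U=\frac{\rho}{1-\gamma}+h$ to a vector that is at least $U$. Iterating gives $V_\gamma^*\ge U$, and hence $V_\gamma^\pi\ge\frac\rho{1-\gamma}-H-\varepsilon_\gamma$. Now apply \eqref{eq:potential} with $f=\gamma V_\gamma^\pi$ and $m=(1-\gamma)\min V_\gamma^\pi$.
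\end{proof}

\subsection{Lower bound}

As in \cite{AJO08,WWY22}, we place slow transitions at the leaves of a tree. We arrange them so that every policy runs through the same cycle and has an explicit gain.

\paragraph{The tree}
Let $K=\lfloor S/4\rfloor$, $d=\lceil\log_AK\rceil$, $p=4/D$ and $\alpha=100\varepsilon$. The hypotheses give $p\le\frac14$, $pd\le1$ and $\alpha\le\frac12$. Take a tree with $\lceil K/A^j\rceil$ nodes at height $j=0,\dots,d$, in which every node of positive height has between $1$ and $A$ children. It has $K$ leaves and at most $2K+d+1\le3K$ nodes. At an internal node each action leads deterministically to a child, and every child is reached by some action. All rewards in the tree are $0$. One further state $y$ has reward $1$. Under every action it moves to the root with probability $p$ and otherwise stays put.

\paragraph{The hard MDPs}
Call a leaf-action pair $i$ an \emph{arm}. Arm $i$ leads to $y$ with probability $p(1+\alpha b_i)$ and otherwise stays at its leaf. Number the arms $1,\dots,KA$. In $M_1$, set $b_1=1$ and all other $b_i=0$. For $j\ge2$, obtain $M_j$ from $M_1$ by setting $b_j=2$. Thus arm $j$ is the unique best arm of $M_j$ for every $j\ge1$. Each $M_j$ has at most $S$ states, and travelling through $y$ shows that its diameter is at most $2(d+1/p)\le D$.

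\begin{lemma}\label{lem:separate}
For $j\ge2$, no policy is $\varepsilon$-optimal in both $M_1$ and $M_j$.
\end{lemma}

\begin{proof}[Proof idea]
An $\varepsilon$-optimal policy started at the root plays the best arm first with probability above $1/2$. See Appendix~\ref{app:lower}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $j\ge2$. The models $M_1$ and $M_j$ differ only in the Bernoulli law of arm $j$, whose parameters are $p$ and $q=(1+2\alpha)p\le\frac12$. Let $N_j$ count the queries to that arm, and let $\kl$ be the binary relative entropy. The change-of-measure inequality \cite[Lemma 1]{KCG16} states that
\[
\E_1[N_j]\,\kl(p,q)\ \ge\ \kl\bigl(\PP_1(E),\PP_j(E)\bigr)
\]
for any event $E$ determined when the algorithm stops. Let $E$ be the event that the output is $\varepsilon$-optimal in $M_1$. Then $\PP_1(E)\ge1-\delta$, and $\PP_j(E)\le\delta$ by Lemma~\ref{lem:separate}. So the right side is at least $(1-2\delta)\ln\frac{1-\delta}{\delta}\ge\frac12\ln\frac1\delta$. Since $\kl(p,q)\le\frac{(q-p)^2}{q(1-q)}\le8\alpha^2p$, we get $\E_1[N_j]\ge\frac{D}{64\alpha^2}\ln\frac1\delta$. Sum over the $KA-1\ge SA/16$ values of $j$.
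\end{proof}

\section{Relationship Between the Different Proofs}\label{sec:compare}

The proofs in \cite{WWY22,ZC24a,ZC26} first show that $\hat\pi$ is nearly optimal in the true DMDP, and then convert this into a statement about its gain. In \cite{ZC26}, the discounted analysis starts from two Bernstein-type inequalities, for $(\hP-P)$ applied to the true and to the empirical optimal value function. The second is obtained by residual bracketing. The variance terms in these inequalities are then carried through an error decomposition, and the discounted bound is refined to depend on a span. The present proof removes three parts of this route.

\begin{itemize}
\item \emph{Variance estimates.} The gap between $\ln P_{s,a}e^v$ and $P_{s,a}v$ plays the role of the variance term. We never bound it, because using $e^v$ as the potential absorbs it.
\item \emph{Span estimates.} Inequality \eqref{eq:scalar} holds for arbitrarily large $u$. So Lemma~\ref{lem:exp} needs no upper bound on $v-\min v$, and it holds in every finite MDP. The parameter $H$ enters only at the end of the proof of Lemma~\ref{lem:log}.
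\item \emph{The intermediate DMDP theorem.} Neither $V_\gamma^*$ nor $V_\gamma^{\hat\pi}$ appears in the proof of Theorem~\ref{thm:upper}, so there is no error decomposition. All that is needed is one-sided control of the single number $\min v$ in each of two comparisons.
\end{itemize}

The longer route has other benefits. In particular, \cite{ZC26} also proves sharp bounds for DMDPs, a two-sided estimate of $\rho^*$, and a guarantee for undiscounted empirical planning. These are not part of the theorem of \cite{WWY22}, and we do not reprove them. We also note that the constant of \cite{ZC26} in Table~\ref{tab:proofs} was not optimized by its authors.

\section{Conclusion}

We have proved the sample complexity theorem of Wang, Wang and Yang, at the sharper order $H\varepsilon^{-2}\ln(SA/\delta)$, using Markov's inequality, a contraction argument and an exponential change of variables. For nonadaptive sampling this order is optimal \cite{ZC26}. The choice of discount factor still requires a bound on $H$. Since Lemma~\ref{lem:exp} gives an observable lower bound on the gain that involves no span, it may also help to simplify the methods of \cite{ZC25}, which choose the discount factor from the data.

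\newpage
\appendix

\section{Proofs of the lemmas}\label{app}

\subsection{Lemmas for the upper bound}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:loo}]
Fix any pair $(s,a)$. Let $T'$ agree with $T$ at all states other than $s$, and put
\[
(T'x)(s)=(1-\gamma)r(s,a)+\gamma\bigl(\ln P_{s,a}e^x+\lambda\eta\bigr).
\]
The map $x\mapsto\ln P_{s,a}e^x$ is monotone and commutes with adding constants, so it is $1$-Lipschitz for $\|\cdot\|_\infty$. Hence $T'$ is a $\gamma$-contraction. Its fixed point $z$ does not depend on the samples at $s$. So, outside an event of probability at most $\delta/(2SA)$, inequality \eqref{eq:markov} holds at $(s,a)$ for $x=z$.

Suppose that $(s,a)$ is greedy and that \eqref{eq:markov} holds for $z$ but fails for $v$. Greediness gives $v(s)-z(s)=\gamma(\hP_{s,a}v-\ln P_{s,a}e^z-\lambda\eta)$, and therefore
\begin{equation}\label{eq:sandwich}
\gamma\bigl(\ln P_{s,a}e^v-\ln P_{s,a}e^z\bigr)\ \le\ v(s)-z(s)\ \le\ \gamma\hP_{s,a}(v-z).
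\end{equation}
Thus $|v(s)-z(s)|\le\gamma\|v-z\|_\infty$. The same bound holds at every other state, since $v-z=Tv-Tz$ there. So $v=z$, which is impossible because \eqref{eq:markov} holds for one and fails for the other. A union bound over the $SA$ pairs finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exp}]
Let $m=\min v-\eta$ and $w=e^{v-\min v}\ge1$. Gains are nonnegative, so we may assume $m\ge0$. At a greedy pair, \eqref{eq:markov} for $x=v$ and equality in \eqref{eq:bellman} give
\begin{equation}\label{eq:drift}
\ln P_{s,a}e^v-v(s)\ \ge\ \lambda\bigl(v(s)-\eta-r(s,a)\bigr).
\end{equation}
The left side equals $\ln(P_{s,a}w/w(s))$, and $v(s)-\eta=\ln w(s)+m$. Using $t-1\ge\ln t$, then \eqref{eq:drift}, then \eqref{eq:scalar} with $c=r(s,a)-m\le1$, we get
\[
\frac{P_{s,a}w-w(s)}{w(s)}\ \ge\ \lambda\bigl(\ln w(s)+m-r(s,a)\bigr)\ \ge\ \lambda\,\frac{m-r(s,a)}{w(s)}.
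\]
So $f=w/\lambda$ satisfies $r(s,a)+P_{s,a}f\ge m+f(s)$ at every pair used by $\hat\pi$. By \eqref{eq:potential}, $\rho^{\hat\pi}\ge m$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:log}]
Let $w=1+\lambda(\max h-h)\ge1$ and $x=\ln w$. This vector is deterministic, so with probability at least $1-\delta/2$ it satisfies \eqref{eq:markov} at all pairs. Work on that event. Let $s$ minimize $g=v+x$, and let $a$ attain the maximum in \eqref{eq:assume} at $s$. Then $P_{s,a}w-w(s)\le\lambda(r(s,a)-\rho)$. Using \eqref{eq:markov}, then $\ln t\le t-1$, then \eqref{eq:scalar} with $c=\rho-r(s,a)\le1$, we get
\[
\hP_{s,a}x-x(s)-\lambda\eta\ \le\ \ln\frac{P_{s,a}w}{w(s)}\ \le\ \lambda\,\frac{r(s,a)-\rho}{w(s)}\ \le\ \lambda\bigl(x(s)+r(s,a)-\rho\bigr).
\]
Adding \eqref{eq:bellman} cancels the reward. By the choice of $s$,
\[
0\ \le\ \hP_{s,a}g-g(s)\ \le\ \lambda\bigl(g(s)-\rho+\eta\bigr).
\]
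Hence $v+x\ge\rho-\eta$ at every state. Finally, $x\le\ln(1+\lambda H)\le\lambda H$.
\end{proof}

\paragraph{Remark (inexact planning)}
If $\hat\pi$ is deterministic and only $\kappa$-optimal in the empirical DMDP, for a fixed $\kappa\ge0$, then Theorem~\ref{thm:upper} holds with an additional loss of $\kappa$. To see this, note that the pairs used by $\hat\pi$ satisfy $v(s)\le(1-\gamma)(r(s,a)+\kappa)+\gamma\hP_{s,a}v$. Define $(T'x)(s)$ with $r(s,a)+\kappa$ in place of $r(s,a)$. If \eqref{eq:markov} holds for $z$ and $v(s)>(T'v)(s)$ at such a pair, then \eqref{eq:sandwich} holds again and forces $v=z$, a contradiction. So $v(s)\le(T'v)(s)$. This is \eqref{eq:drift} with $\eta+\kappa$ in place of $\eta$, and the rest of the proof is unchanged.

\subsection{Lemma for the lower bound}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:separate}]
Fix a policy $\pi$. Let $\nu(\ell)$ be the probability that its descent from the root ends at leaf $\ell$. For an arm $i=(\ell,a)$, put $\theta_i=\nu(\ell)\pi(a|\ell)$. The probability vector $\theta$ is the same in all the models.

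Work in $M_k$, for any $k\ge1$, and let $\bar b(\ell)=\sum_a\pi(a|\ell)\,b_{(\ell,a)}\in[0,b_k]$. A cycle of the chain spends expected time $1/p$ at $y$, then $d$ steps at internal nodes, and then expected time $1/(p(1+\alpha\bar b(\ell)))$ at the leaf $\ell$ that it reaches. By the renewal-reward theorem,
\[
\rho^\pi=\Bigl(1+pd+\sum_\ell\frac{\nu(\ell)}{1+\alpha\bar b(\ell)}\Bigr)^{-1}.
\]
For every policy the expression in parentheses is at most $3$, and $1+\alpha b_k\le2$. Comparing $\pi$ with the policy that always heads for arm $k$ and plays it gives
\[
\rho^*-\rho^\pi\ \ge\ \frac19\sum_\ell\nu(\ell)\Bigl(\frac1{1+\alpha\bar b(\ell)}-\frac1{1+\alpha b_k}\Bigr)\ \ge\ \frac{\alpha}{36}\sum_i\theta_i(b_k-b_i)\ \ge\ \frac{\alpha}{36}(1-\theta_k).
\]
Since $\alpha=100\varepsilon$, a policy that is $\varepsilon$-optimal in $M_k$ has $\theta_k\ge0.64$. This cannot hold for both $k=1$ and $k=j$.
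\end{proof}

\end{document}
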